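# Sharp Rates for the Excess Delay of Multi-Chart Procedures in Bayesian Quickest Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Bayesian quickest detection when the post-change distribution is one of finitely many alternatives. The M-SR procedure, which runs one Shiryaev–Roberts chart per alternative and stops at the first alarm, is known to be first-order optimal. We ask how far it is from the exact optimum. We show that every procedure with false alarm level $\alpha$ is matched by an M-SR procedure of the same level, up to an additional delay $O(\alpha^{\kappa}|\log\alpha|^4)$ under each alternative. The exponent $\kappa\in(0,1]$ is explicit. It is sharp whenever $\kappa<1$, which holds if some two likelihood ratios are nonnegatively correlated. For regular grids in a one-parameter exponential family, the excess delay has exact order $\alpha^{\epsilon/(1-\epsilon)}|\log\alpha|^{-1/2}$. Here $\epsilon$ is the peak first-order loss of the same charts *between* two neighboring grid points, minimized over the gaps. Under a sign condition, mixture procedures have the same order. A new procedure, assembled from two-dimensional stopping problems, has a strictly larger exponent.

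## I. Introduction

In spectrum sensing, fault monitoring and seismic surveillance, the normal behavior of a system is usually well understood, while a disturbance can take several forms. Quickest change-point detection (QCD) seeks a stopping rule that reacts promptly to each form and rarely stops too early. With a geometric change-point and one post-change law, the problem is solved exactly by a threshold on the Shiryaev–Roberts (SR) statistic [1]. With $I$ post-change laws, the Bayes rule is described by a free boundary in $I$ dimensions.

Geng, Bayraktar and Lai [2] avoid this boundary with the M-SR procedure, which runs $I$ SR charts in parallel. They prove that it is first-order optimal at the design points. They also bound its relative loss $\epsilon$ at other parameter values, adapting a notion of Nikiforov [3].

In this paper, we ask how much delay is actually lost at the design points when the free boundary is replaced by $I$ separate thresholds. We show that well chosen thresholds approach the whole Pareto frontier of delays to within a power $\alpha^\kappa$ of the false alarm probability, up to logarithmic factors. When $\kappa<1$, no choice of thresholds gives a better power. The loss comes from rare paths on which two charts approach their thresholds together. In an exponential family, these paths imitate a parameter between two design points, which leads to the identity $\kappa=\epsilon/(1-\epsilon)$.

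We then turn to other ways of combining the charts. Adding them does not generally improve the rate. Solving the Bayes problem for each pair of alternatives does.

Several lines of work are related. Exact solutions by multi-dimensional optimal stopping appear in [4], [5], and first-order Bayesian optimality of mixture rules is proved for general models in [6]. In minimax formulations, [7] bounds the excess delay of multi-chart and mixture CUSUM rules by $O(1)$, and [8] obtains $o(1)$ optimality for a mixture rule. The closest results concern sequential tests. Lorden [9], and later Fellouris and Tartakovsky [10], [11], proved that suitably weighted tests for finitely many hypotheses are optimal up to $o(1)$. Our comparison with single-alternative problems follows the idea of [9].

To our knowledge, no rate for this $o(1)$ term has been established, and no lower bound either. On the probabilistic side, the charts form a stochastic recursion with diagonal coefficients. Our two-parameter change of measure is akin to the one used by Damek and Mentemeier [12] for simultaneous extremes of such recursions, although we do not use their results.

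Section II sets up the model, and Section III states the main results. Section IV treats mixture and pairwise procedures. Section V contains the proofs, Section VI evaluates the exponents in examples, and Section VII concludes.

## II. Model

### A. Problem Formulation

The change-point satisfies $P(t=k)=\rho(1-\rho)^{k-1}$, $k\ge1$, with $\rho\in(0,1)$ fixed. Given $t$, the observations $X_1,X_2,\ldots$ are independent. They have density $g$ before $t$, and from $t$ on they have one of the densities $f_1,\ldots,f_I$, where $I\ge2$. We write $P_\infty$ and $P_i$ for the laws of i.i.d. observations from $g$ and from $f_i$.

Throughout, we assume the following.

- The $I+1$ laws are distinct and mutually absolutely continuous, and the Kullback–Leibler divergences $D(f_i,f_j)$ are finite.
- Under $g$, each likelihood ratio $f_i(X)/g(X)$ has a Lebesgue density and a finite moment of some order greater than one.

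Put $\beta=1-\rho$, $\mu=|\log\beta|$ and $d_i=D(f_i,g)+\mu$. The charts are

$$
R_n^i=\sum_{k=1}^n e^{S^i_{k:n}},\qquad S^i_{k:n}=\sum_{q=k}^n Z_q^i,\qquad Z_q^i=\log\frac{f_i(X_q)}{g(X_q)}+\mu ,
$$

where empty sums are zero. For thresholds $B=(B_1,\ldots,B_I)$, the M-SR procedure is

$$
\tau_B=\inf\{n\ge1: R_n^i\ge B_i\text{ for some }i\}.
$$

Let $\mathrm{PFA}(\tau)=P(\tau<t)$, and let $\mathrm{ADD}_i(\tau)$ be the mean of $(\tau-t)^+$ under the $i$th alternative. A *procedure* is a possibly randomized stopping time with finite delays. Summing over the values of $t$ gives

$$
\mathrm{PFA}(\tau)=\mathbb E_\infty\beta^\tau,\qquad \mathrm{ADD}_i(\tau)=\rho\,\mathbb E_\infty\sum_{n<\tau}\beta^nR_n^i. \tag{1}
$$

The problem in [2] is to make all $I$ delays small subject to $\mathrm{PFA}\le\alpha$. We measure the cost of using only M-SR procedures by the *excess delay*

$$
\Delta(\alpha)=\sup_{\tau:\,\mathrm{PFA}(\tau)\le\alpha}\ \inf_{B:\,\mathrm{PFA}(\tau_B)\le\alpha}\ \max_i\,[\mathrm{ADD}_i(\tau_B)-\mathrm{ADD}_i(\tau)].
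$$

### B. Weighted Formulations

Fix a prior $w$ on the alternatives, with all $w_i>0$. Define

$$
\Delta_w(\alpha)=\inf_B\sum_iw_i\mathrm{ADD}_i(\tau_B)-\inf_\tau\sum_iw_i\mathrm{ADD}_i(\tau),
$$

where both infima are subject to $\mathrm{PFA}\le\alpha$. Clearly $0\le\Delta_w\le\Delta$.

For positive costs $c_1,\ldots,c_I$, let

$$
J(\tau)=\mathrm{PFA}(\tau)+\sum_ic_i\mathrm{ADD}_i(\tau),\qquad V=\inf_\tau J(\tau).
$$

When $c_i=cw_i$, we write $\mathrm{Reg}_c(\tau)=(J(\tau)-V)/c$ for the Bayes regret in units of delay. It bounds the excess weighted delay of $\tau$ at its own false alarm level.

The letter $C$ denotes positive constants that depend only on the model and on $w$. The symbol $\asymp$ denotes equality up to such factors.

## III. Multi-Chart Procedures and Their Excess Delay

### A. The exponent

For $\mathbf p\in[0,\infty)^I$, let $|\mathbf p|=\sum_ip_i$ and

$$
M(\mathbf p)=\beta\,\mathbb E_\infty e^{\sum_ip_iZ^i}=\beta^{1-|\mathbf p|}\int g^{1-|\mathbf p|}\prod_if_i^{p_i}.
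$$

This function is log-convex and lower semicontinuous. It satisfies $M(0)=\beta$ and $M(e_i)=1$ for the unit vectors $e_i$. Define

$$
\kappa_{ij}=\max\{p+q-1:\ p,q\in[0,1],\ M(pe_i+qe_j)\le1\},\qquad \kappa=\min_{i\ne j}\kappa_{ij}. \tag{2}
$$

At $p=q=1/2$ we have $M=\int\sqrt{f_if_j}<1$, and the moment assumption makes $M$ continuous there. Hence $0<\kappa\le1$.

Moreover, $\kappa<1$ if and only if $\int f_if_j/g>1-\rho$ for some pair. This holds when two likelihood ratios are nonnegatively correlated under $g$. Examples are two likelihood ratios that increase with the same statistic, and changes in two different independent sources.

### B. Upper and lower bounds

Let $\alpha_i(a)$ be the least false alarm probability subject to $\mathrm{ADD}_i\le a$ alone. This is the trade-off curve of the classical problem with $f_i$ known.

**Theorem III.1.** *For small $\alpha$, every procedure with $\mathrm{PFA}(\tau)\le\alpha$ satisfies*

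$$
\sum_i\alpha_i(\mathrm{ADD}_i(\tau))\le\alpha\,(1+C\alpha^\kappa|\log\alpha|^4). \tag{3}
$$

*Consequently, $\Delta(\alpha)\le C\alpha^\kappa|\log\alpha|^4$.*

*Proof.* See Section V-B. ∎

By the union bound, delays $a_1,\ldots,a_I$ are achievable at level $\alpha$ if $\sum_i\alpha_i(a_i)\le\alpha$. Inequality (3) says that this condition is almost necessary, however the observations are processed. It holds uniformly over the frontier, including points that strongly favor some alternatives.

**Theorem III.2.** *If $\kappa<1$, then for every $w$, as $\alpha\to0$,*

$$
\Delta_w(\alpha)=\alpha^{\kappa+o(1)},\qquad \Delta(\alpha)=\alpha^{\kappa+o(1)}.
$$

*Proof.* See Section V-B. ∎

### C. Exact order and its relation to $\epsilon$-optimality

Let $f_\lambda(x)=g(x)e^{\lambda x-\psi(\lambda)}$, where $g$ is a Lebesgue density on the line. Take $f_i=f_{\lambda_i}$, where $\lambda_1<\cdots<\lambda_I$ are nonzero interior points of the natural parameter set. The peak over the $i$th gap of the first-order loss in [2] is

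$$
\epsilon_i=\max_{\lambda_i\le\lambda\le\lambda_{i+1}}\frac{\min_lD(f_\lambda,f_l)}{D(f_\lambda,g)+\mu}. \tag{4}
$$

Put $z_\lambda(x)=\lambda x-\psi(\lambda)+\mu$. The lines $z_{\lambda_i}$ and $z_{\lambda_{i+1}}$ cross at $\bar x=\psi'(\bar\lambda)$ for a unique $\bar\lambda\in(\lambda_i,\lambda_{i+1})$. We call the gap *regular* if

$$
z_{\bar\lambda}=p\,z_{\lambda_i}+q\,z_{\lambda_{i+1}}\quad\text{for some }p,q\in(0,1). \tag{5}
$$

Taylor expansion shows that $p,q\to1/2$ as a gap shrinks within a compact interval of interior points, so short gaps are regular. We use the following condition.

**(R)** The model is an exponential family as above, and every pair attaining $\kappa$ is a regular gap.

**Lemma III.3.** *For a regular gap, $\kappa_{i,i+1}=p+q-1=\epsilon_i/(1-\epsilon_i)$. If all gaps are regular, then (R) holds.*

**Theorem III.4.** *Under (R), $\Delta_w(\alpha)\asymp\Delta(\alpha)\asymp\alpha^\kappa|\log\alpha|^{-1/2}$ as $\alpha\to0$. In particular, if all gaps are regular and $\epsilon=\min_i\epsilon_i$, then*

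$$
\Delta(\alpha)\asymp\frac{\alpha^{\epsilon/(1-\epsilon)}}{\sqrt{|\log\alpha|}}.
$$

*Proof.* Both statements are proved in Section V-B. ∎

**Remark III.5.** A smaller loss between the design points thus means slower convergence to the exact optimum at the design points.

## IV. Extension: Other Ways of Combining the Charts

In this section $c_i=cw_i$ and $c\to0$. The mixture procedure is

$$
\tau_B^\Sigma=\inf\Big\{n\ge1:\sum_iR_n^i/B_i\ge1\Big\}.
$$

If all $Z^i\ge0$, the charts only increase, and the one-step look-ahead rule is an exactly optimal mixture. A lower bound therefore needs a further condition.

**(S)** For all $i\ne j$, $P_\infty(Z^iZ^j<0)>0$.

This holds, for example, for positive Gaussian mean shifts.

**Theorem IV.1.** *Assume $\kappa<1$ and (S). Then $\inf_B\mathrm{Reg}_c(\tau_B)$ and $\inf_B\mathrm{Reg}_c(\tau^\Sigma_B)$ are both $c^{\kappa+o(1)}$. If (R) also holds, both are of exact order $c^\kappa|\log c|^{-1/2}$.*

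*Proof.* See Section V-C. ∎

For a nonempty set $T$ of alternatives, let $\tau_T$ be the Bayes procedure for the risk $\mathrm{PFA}+\sum_{i\in T}c_i\mathrm{ADD}_i$, as constructed in Section V-A. It uses only the charts in $T$. We propose

$$
\tau^{(k)}=\min_{|T|=k}\tau_T,\qquad 1\le k<I.
$$

This procedure runs the same $I$ charts, and its design requires only $k$-dimensional stopping problems. For $k=1$ it is an M-SR procedure.

Call $\mathbf p$ *admissible* if $M(\mathbf p_U)\le1$ for every set $U$, where $\mathbf p_U$ is $\mathbf p$ with its entries outside $U$ set to zero. Admissibility forces $p_l\le1$ for all $l$. Define

$$
\kappa_k=\min_{|T|=k+1}\ \min_{i\in T}\ \max\Big\{|\mathbf p|-1:\ \mathbf p=\mathbf p_T\text{ admissible},\ \sum_{l\ne i}p_l\le1\Big\},
$$

so that $\kappa_1=\kappa$.

**Theorem IV.2.** *We have $\mathrm{Reg}_c(\tau^{(k)})\le Cc^{\kappa_k}|\log c|^{k+3}$. If (R) holds and $I\ge3$, then $\kappa_2>\kappa$.*

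*Proof.* See Section V-C. ∎

Under (R) and (S), the pairwise procedure therefore has a regret smaller, by a power of $c$, than that of every M-SR procedure and every mixture procedure.

## V. Proof

### A. Supporting lemmas

Fix the costs, and put $\bar c=\max_ic_i$ and $b=|\log\bar c|$. Expectations without a subscript refer to $P_\infty$. The vector $x_n^i=\rho c_iR_n^i$ is a Markov chain, and the successor $x'$ of a state $x$ has coordinates $(x^i+\rho c_i)e^{Z^i}$. Write $x^T=\sum_{i\in T}x^i$.

Let $v_T$ be the unique bounded solution of

$$
v_T=\min\{1,1+H_T\},\qquad H_T(x)=x^T+\beta\,\mathbb Ev_T(x')-1. \tag{6}
$$

It exists because (6) defines a contraction. Put $\tau_T=\inf\{n:H_T(x_n)\ge0\}$. We use the subscript $i$ for $T=\{i\}$, and write $v,H,\tau^*$ when $T$ contains all alternatives.

Iterating (6) from zero shows that $v_T$ and $H_T$ are concave and nondecreasing, that $0\le v_T\le1$, and that

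$$
v_T\le v_U\le v_T+\sum_{j\in U\setminus T}v_j\qquad(T\subset U). \tag{7}
$$

In particular, $H_T\le H_U$ and $\tau_U\le\tau_T$.

Since $x^T+\beta\mathbb Ev_T(x')-v_T(x)=H_T^+(x)$, telescoping gives, for every stopping time,

$$
\mathbb E\Big[\sum_{n<\tau}\beta^nx_n^T+\beta^\tau v_T(x_\tau)\Big]=v_T(x_0)+\mathbb E\sum_{n<\tau}\beta^nH_T^+(x_n). \tag{8}
$$

Combine this with (1) and $1-v_T=H_T^-$. It follows that $\tau_T$ is Bayes for its problem, that $V=v(0)$, and that

$$
J(\tau)-V=\mathbb E\Big[\sum_{n<\tau}\beta^nH^+(x_n)+\beta^\tau H^-(x_\tau)\Big]. \tag{9}
$$

The function $H_i$ has slope at least one and a unique zero $\theta_i\in[\rho,1]$. Thus $\tau_i$ is the SR procedure with threshold $B_i^*=\theta_i/(\rho c_i)$.

Put $\xi^i=x^i/\theta_i$. For $\xi^i\le1$, concavity and $H_i(0)\ge-1$ give $-(1-\xi^i)\le H_i\le-\rho(1-\xi^i)$. If all $\xi^l\le1$, then (6) and (7) yield

$$
-(1-\xi^i)+\rho\sum_{l\ne i}\xi^l\ \le\ H(x)\ \le\ -\rho(1-\xi^i)+\sum_{l\ne i}v_l(x). \tag{10}
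$$

**Lemma V.1.**

*(a) For $s\in(0,1)$ and $\phi_s(u)=\min\{1,u^s\}$, we have $v_i(x)\le(\phi_s(x^i)+c_i^s)/(\rho^2(1-s))$.*

*(b) We have $\mathrm{PFA}(\tau^*)\le\sum_ic_i/\rho$ and $\mathrm{PFA}(\tau_i)\ge\min\{c_i,1\}/C$.*

*(c) Every $a\in(0,\infty)$ equals $\mathrm{ADD}_i(\tau_i)$ for some $c_i$. For that cost, $\mathrm{PFA}(\tau_i)=\alpha_i(a)$.*

*Proof.* Log-convexity gives

$$
M(\mathbf p)\le1\quad\Longrightarrow\quad M(s\mathbf p)\le\beta^{1-s}\le1-(1-s)\rho. \tag{11}
$$

(a) Let $\Phi(u)=(u^s+c_i^s/\rho)/(\rho(1-s))$. For $u\le1$, (11) and $(u+\rho c_i)^s\le u^s+c_i^s$ give $u+\beta\mathbb E\Phi(u')\le\Phi(u)$. For $u\ge1$, we have $\Phi(u)\ge1$. Hence all iterates of (6) lie below $\min\{1,\Phi\}$.

(b) The process $\beta^n\sum_i(x_n^i+c_i)$ is a nonnegative martingale, and $H\ge0$ forces $\sum_ix^i\ge\rho$. Optional stopping gives the first bound.

For the second, let $\sigma$ be the first passage time of $S^i_{1:n}$ above $-\log(\rho\min\{c_i,1\})$. Then $\tau_i\le\sigma$ and $\mathbb E\beta^\sigma=\mathbb E_ie^{-S^i_{1:\sigma}}$. The mean overshoot under $P_i$ is at most $\mathbb E_i[(Z^i)^+]^2/d_i$ by [13], so Jensen's inequality finishes the proof.

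(c) Regard $v_i$ as a function of $R^i$. By (6), multiplying $c_i$ by $r\ge1$ multiplies this function by a factor in $[1,r]$. Thus $B_i^*$ is continuous in $c_i$. As $1\le c_iB_i^*\le1/\rho$, it takes all positive values.

Since $R_n^i$ has no atoms for $n\ge1$, the delay increases continuously from $0$ to $\infty$ with the threshold. The last claim follows because $\tau_i$ is Bayes. ∎

**Lemma V.2.** *Let $b\ge2$. If $\mathbf p=\mathbf p_T$ is admissible, then*

$$
\sum_{n\ge0}\beta^n\,\mathbb E\prod_{l\in T}v_l(x_n)^{p_l}\le Cb^{|T|+|\mathbf p|}\,\bar c^{\,|\mathbf p|}. \tag{12}
$$

*Moreover, with $G=\sum_{i<j}\sum_n\beta^n\mathbb E[v_i(x_n)v_j(x_n)]$,*

$$
\sum_iv_i(0)-V\le G\le Cb^4\bar c^{\,1+\kappa}. \tag{13}
$$

*Proof.* Lemma V.1(a) and the subadditivity of $\phi_s$ give

$$
v_l(x_n)\le\frac1{\rho^2(1-s)}\sum_{k=1}^{n+1}\phi_s\big(\bar c\,e^{S^l_{k:n}}\big). \tag{14}
$$

Bound $\phi_s(u)$ by $u^s$, raise (14) to the power $p_l\le1$ term by term, and multiply over $l\in T$.

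For each ordering of the starting indices, the observations $1,\ldots,n$ split into $|T|+1$ possibly empty blocks. Within a block, a fixed set $U$ of charts is active. Each observation in it contributes $M(s\mathbf p_U)$, including its discount factor. This equals $\beta$ in the first block and is bounded by (11) in the others.

Summing over the block lengths bounds the left side of (12) by $C(1-s)^{-|T|-|\mathbf p|}\bar c^{\,s|\mathbf p|}$. Taking $s=1-1/b$ proves (12).

Next, sum (8) over singletons with $\tau=\tau^*$. This gives

$$
\sum_iv_i(0)\le V+\mathbb E\,\beta^{\tau^*}\Big(\sum_iv_i(x_{\tau^*})-1\Big).
$$

Numbers in $[0,1]$ satisfy $\sum_iv_i-1\le\sum_{i<j}v_iv_j$, which proves the first inequality in (13). For the second, use $v_iv_j\le v_i^pv_j^q$ with a maximizer from (2), and apply (12). ∎

For the rest of this subsection, $c_i=cw_i$ and $c$ is small. Put

$$
y_n^l=\log\frac{1+R_n^l}{B_l^*},
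$$

and note that $\log B_l^*=b+O(1)$. The next lemma places one chart precisely, while keeping the others small and predictable.

**Lemma V.3.** *Fix $\zeta\in(0,1/4]$. There are constants $\gamma,\delta_0\in(0,1/3)$, $A_0$ and $C_0$ with the following property. Let $A\ge A_0$, and start the charts from a state with*

$$
\max_ly_0^l\le-A,\qquad y_0^i\ge-(1+\gamma)A.
$$

*Write $O_n=\sum_{l\ne i}\xi_n^l$. Then there are stopping times $\nu<\sigma$ and a number $\hat O$, known at time $\nu$, such that*

$$
\max_{l\ne i}e^{y_0^l-C_0A}\le\hat O\le e^{-\gamma A}
$$

*and the following holds. Let $\delta\ge\sqrt c$, and let $K\subset[1-\delta_0,1]$ be an interval of length at least $\delta$, chosen at time $\nu$. Then the event $E$ on which*

$$
\xi_\sigma^i\in K,\quad \max_{n<\sigma}\xi_n^i\le1-\delta_0,\quad \max_{n\le\sigma}O_n\le e^{-\gamma A},\quad |O_\sigma-\hat O|\le\zeta\hat O+C_0c
$$

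*satisfies $\mathbb E[\beta^\sigma;E]\ge\delta e^{y_0^i}/C_0$.*

*Proof.* We work under $P_i$. For $l\ne i$, the drift $m_l=\mathbb E_iZ^l=d_i-D(f_i,f_l)$ satisfies $m_l^+<d_i$. Choose $\gamma$ so that $(1+2\gamma)m_l^+\le(1-3\gamma)d_i$ for all such pairs. For $n\ge1$,

$$
y_0^l+S^l_{1:n}\le\log\xi_n^l\le y_n^l\le y_0^l+\log\Big(1+\sum_{k=1}^ne^{S^l_{k:n}}\Big). \tag{15}
$$

*Approach to the threshold.* Let $\nu$ be the first time that $y_n^i\ge-A_1$, where $A_1$ is a large constant and $A_0>A_1$. By (15) and the strong law of large numbers, the following hold with probability tending to one as $A\to\infty$, uniformly in the starting state:

$$
\nu\le(1+2\gamma)A/d_i,\qquad y_0^l-CA\le y_n^l\le-2\gamma A\quad(l\ne i,\ n\le\nu).
$$

The increments of $y^i$ dominate $Z^i$, and $\mathbb E_ie^{-Z^i}=\beta$. The mean number of visits of $y^i$ to a unit interval is therefore at most $\sum_{n\ge0}P_i(S^i_{1:n}\le1)\le e/\rho$. Hence

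$$
P_i(\log\xi_\nu^i>-A_1/2)\le\frac e\rho\sum_{k\ge0}P_i(Z^i>A_1/2+k)\le\frac14
$$

for large $A_1$. With probability at least $1/2$, all these bounds hold and $z:=-y_\nu^i$ lies in $[A_1/3,A_1]$. We work on this event, and define $\sigma$ and $\hat O$ arbitrarily, within the stated constraints, outside it.

*Final steps.* For large $r$, the set of observations with $Z^i\ge1/r$ and $\max_l|Z^l|\le r$ has positive probability. Restrict it further so that the sub-density $h$ of $Z^i$ on it is bounded and nonzero.

The function $h*h$ is continuous and positive on some interval $(u,u')\subset(0,\infty)$. Thus $h^{*2k}>0$ on $(ku,ku')$. These intervals cover a half-line, and we take $A_1/3$ in that half-line.

Given $z$, choose $k$ with $h^{*2k}(z)>0$. Partition the range of $(Z^1,\ldots,Z^I)$ into finitely many cells of side $\zeta/(4k)$. This splits $h^{*2k}$ into finitely many continuous convolutions, one for each sequence of $2k$ cells. At least one is positive at $z$.

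By compactness, finitely many such sequences serve all $z\in[A_1/3,A_1]$. Moreover, the chosen convolution is at least $1/C$ on a neighborhood of $z$ of fixed radius.

Set $\sigma=\nu+2k$ and require the next $2k$ observations to follow the chosen cells. These steps are bounded in size and number, so

$$
\xi_\sigma^l=\exp(y_\nu^l+S^l_{\nu+1:\sigma})+O(c)\qquad\text{for every }l.
$$

Define $\hat O$ by summing the main terms over $l\ne i$, with each increment replaced by the center of its cell. All claims about $O_n$ and $\hat O$ follow for large $A_0$.

Require also that $\exp(-z+S^i_{\nu+1:\sigma})$ lie in the middle half of $K$. For small $\delta_0$, the requirements together have conditional probability at least $\delta/C$. They imply $\xi_\sigma^i\in K$. Since each final increment $Z^i$ is at least $1/r$, they also imply $\xi_n^i\le1-\delta_0$ for $n<\sigma$.

Finally, $S^i_{1:\sigma}\le-y_0^i$ on $E$ by (15). Therefore $\mathbb E[\beta^\sigma;E]=\mathbb E_i[e^{-S^i_{1:\sigma}};E]\ge e^{y_0^i}P_i(E)$. ∎

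**Lemma V.4.** *There are constants $A_0$ and $\eta_0>0$ such that the following holds for $A_0\le A\le\eta_0b$. Let $i\ne j$, and let $F$ be an event determined by $X_1,\ldots,X_N$ on which*

$$
\max_l\max_{n\le N}y_n^l\le-A,\qquad \min\{y_N^i,y_N^j\}\ge-(1+\gamma)A. \tag{16}
$$

*Then every M-SR procedure, and under (S) every mixture procedure, satisfies*

$$
J(\tau)-V\ge e^{-CA}\min\{c,\beta^NP_\infty(F)\}.
$$

*Proof.* We first show that (S) implies

$$
H\big(\tfrac12\theta_le_l+\tfrac12\theta_me_m\big)\ge h_0\qquad(l\ne m) \tag{17}
$$

for a constant $h_0>0$. Put $Y_l=H_l((\theta_l+\rho c_l)e^{Z^l})$. By concavity, $H$ is at least $(Y_l+Y_m)/2$ at the successor of the midpoint in (17). Since $H_l(\theta_l)=H_m(\theta_m)=0$, equation (6) bounds the left side of (17) below by

$$
\tfrac\beta2\,\mathbb E\big[Y_l^-+Y_m^--(Y_l+Y_m)^-\big].
$$

The bracket is nonnegative, and it equals $\min\{|Y_l|,|Y_m|\}$ when the signs differ. Each $H_l$ has slope at least one and $\theta_l\ge\rho$, so (S) gives (17) for small $c$.

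We use Lemma V.3 with $\zeta=1/4$ for M-SR procedures and $\zeta=\min\{1/4,h_0/7\}$ for mixtures. Put

$$
\delta=\tfrac18\rho\zeta e^{-(2+C_0)A}.
$$

Choose $\eta_0$ so that $\delta\ge c^{\gamma/4}$. Enlarge $A_0$ so that $3\delta+2e^{-\gamma A}\le\delta_0$ and $Ie^{-A}\le1-\delta_0$.

*Case 1: $B_l\le(1-2\delta)B_l^*$ for some $l$.* Apply Lemma V.3 to chart $l$ from the zero state, with $K=[1-2\delta,1-\delta]$ and with $\min_m\log B_m^*$ in place of $A$.

On $E$, either procedure stops by time $\sigma$. When it stops, $\xi^l\le1-\delta$ and every other $\xi^m$ is at most $Cc^\gamma$. By (10) and Lemma V.1(a),

$$
H(x_\tau)\le-\rho\delta+Cc^{\gamma/2}\le-\rho\delta/2.
$$

Now (9) gives $J(\tau)-V\ge\delta^2c/C$.

*Case 2: $B_l>(1-2\delta)B_l^*$ for all $l$.* On $F$, neither procedure has stopped by time $N$. Apply Lemma V.3 to chart $i$ from that time. Chart $j$ ensures that $\hat O\ge e^{-(2+C_0)A}$. Consequently $|O_\sigma-\hat O|\le2\zeta\hat O$ on $E$.

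For an M-SR procedure, take $K=[1-3\delta,1-2\delta]$. On $E$, the procedure has not stopped by time $N+\sigma$, and (10) gives $H\ge-3\delta+\rho\hat O/2\ge\delta$ at that time.

For a mixture, take $K=[1-(1+4\zeta)\hat O,\ 1-(1+3\zeta)\hat O]$. On $E$, the final value of $\Xi=\sum_l\xi^l$ lies in $[1-6\zeta\hat O,1-\zeta\hat O]$. Since $\zeta\hat O\ge2\delta$, the mixture has not stopped either. Write the final state as the convex combination

$$
x=\sum_{l\ne i}2\xi^l\,\frac{\theta_ie_i+\theta_le_l}2+(\xi^i-O_\sigma)\,\theta_ie_i+(1-\Xi)\cdot0.
$$

We have $H(\theta_ie_i)\ge0$ and $H(0)\ge-1$. Concavity and (17) then give $H(x)\ge2h_0O_\sigma-6\zeta\hat O\ge\delta$.

For both procedures, (9) yields $J(\tau)-V\ge\delta^2e^{-2A}\beta^NP_\infty(F)/C_0$. ∎

**Lemma V.5.** *For each small $\alpha$ there is $c\asymp\alpha$ with $\Delta_w(\alpha)\ge\inf_B\mathrm{Reg}_c(\tau_B)$.*

*Proof.* Lemma V.1(b) and $\tau^*\le\tau_1$ show that $\mathrm{PFA}(\tau^*)\asymp c$ for $c\le1$. Let $c$ be the supremum of those costs in $(0,1]$ for which $\mathrm{PFA}(\tau^*)\le\alpha$. Then $c\asymp\alpha$.

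Randomizing between Bayes procedures for costs arbitrarily close to $c$ produces $\mathrm{PFA}=\alpha$. A change of cost by a factor $r\ge1$ changes every risk by at most that factor. The risks of these randomized procedures therefore approach $V$, so the optimal weighted delay at level $\alpha$ is at most $(V-\alpha)/c$.

On the other hand, a feasible $\tau_B$ has weighted delay at least $(J(\tau_B)-\alpha)/c$. ∎

### B. Proofs in Section III

*Proof of Theorem III.1.* Let $\mathrm{PFA}(\tau)\le\alpha<\beta$ and $a_i=\mathrm{ADD}_i(\tau)$. By (1), $a_i>0$. Use Lemma V.1(c) to choose $c_i$ with $\mathrm{ADD}_i(\tau_i)=a_i$. Then

$$
v_i(0)=\alpha_i(a_i)+c_ia_i.
$$

Since $\alpha_i(a_i)\le\alpha$, Lemma V.1(b) gives $\bar c\le C\alpha$ for small $\alpha$. Also $V\le\alpha+\sum_ic_ia_i$. Hence (13) gives

$$
\sum_i\alpha_i(a_i)\le\alpha+G,
$$

which implies (3).

Put $\eta=G/\alpha$, which is less than $\rho$ for small $\alpha$. Postpone $\tau_i$ by one step with probability $\eta/\rho$. This adds at most $\eta/\rho$ to its delay and, by (1), multiplies its false alarm probability by $1-\eta$. Thus

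$$
\sum_i\alpha_i(a_i+\eta/\rho)\le(1-\eta)(1+\eta)\alpha\le\alpha.
$$

Choose $B_i$ so that chart $i$, used alone, has delay $a_i+\eta/\rho$. Then $\mathrm{PFA}(\tau_B)\le\alpha$ by the union bound, and

$$
\mathrm{ADD}_i(\tau_B)\le\mathrm{ADD}_i(\tau)+\frac G{\rho\alpha}\qquad\text{for all }i. \tag{18}
$$

Together with (13), this proves the theorem. ∎

*Proof of Theorem III.2.* Only the lower bound remains. Let the pair $(i,j)$ attain $\kappa$, and fix $\kappa'\in(\kappa,1)$.

*Step 1: two charts become large together.* We claim that for large $h$ there is $N=O(h)$ such that

$$
\beta^NP_\infty\big(\min\{R_N^i,R_N^j\}\ge e^h\big)\ge e^{-(1+\kappa')h}. \tag{19}
$$

Let $\tilde M(p,q)$ be $M(pe_i+qe_j)$ with the expectation restricted to $\{|Z^i|,|Z^j|\le r\}$. This function is smooth and convex. Let $(p,q)$ maximize $p+q$ on $\{\tilde M\le1\}\cap[0,1]^2$.

By compactness and monotone convergence, the maximum decreases to $1+\kappa$ as $r\to\infty$. Fix $r$ with $p+q<1+\kappa'$. Both coordinates are positive, and by symmetry we may assume $q<1$.

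Since $\tilde M(1/2,1/2)<1$, the Karush–Kuhn–Tucker conditions apply. They give

$$
u\nabla\tilde M(p,q)=(1-u_1,1),\qquad \tilde M(p,q)=1,\qquad u_1(1-p)=0,
$$

with $u>0$ and $u_1\ge0$.

Let $Q$ have density $\beta e^{pZ^i+qZ^j}g$ on the truncation set. Draw $\lceil u_1h/d_i\rceil$ observations from $f_i$, followed by $\lceil uh\rceil$ from $Q$. With probability tending to one, and up to errors $o(h)$, the first block adds $u_1h$ to $S^i$. The second adds $(1-u_1)h$ to $S^i$ and $h$ to $S^j$.

On these paths, both charts end above $e^{h-o(h)}$. The density of $\beta^NP_\infty$ relative to the sampling law is

$$
\exp\{-u_1h-p(1-u_1)h-qh+o(h)\}=e^{-(p+q)h+o(h)}.
$$

Enlarging $h$ by a factor close to one proves (19).

*Step 2: no chart rises too high on the way.* Fix a small $\eta\in(0,\eta_0)$. Put $A=\eta b$ and $h=b-(1+\gamma/2)A$, and take $\kappa'\le\kappa+\kappa\gamma\eta/8$. The event in (19) implies the second condition of (16).

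If the first condition fails, then $R_n^l\ge e^{h+\gamma A/4}$ for some $l$ and some $n\le N$. Choose $m\in\{i,j\}\setminus\{l\}$, and a maximizer $(p',q')$ in (2) for the pair $(l,m)$. Then $p'+q'\ge1+\kappa$ and $p'\ge\kappa$.

Expand as in Lemma V.2. Every observation contributes a factor at most one, so

$$
\beta^N\mathbb E\big[(R_n^l)^{p'}(R_N^m)^{q'}\big]\le N^2.
$$

By Markov's inequality, the paths that violate (16) contribute at most $IN^3e^{-(1+\kappa)h-\kappa\gamma A/4}$ to the left side of (19). This is negligible compared with the right side.

Hence (16) holds on an event $F$ with $\beta^NP_\infty(F)\ge\frac12e^{-(1+\kappa')b}$. Apply Lemma V.4 and let $\eta\downarrow0$ to obtain $\inf_B\mathrm{Reg}_c(\tau_B)\ge c^{\kappa+o(1)}$. Lemma V.5 completes the proof. ∎

*Proof of Lemma III.3.* Let $d(x)=\sup_\lambda z_\lambda(x)$, a convex function. At $x=\psi'(\lambda)$, the ratio in (4) equals $1-\max_lz_{\lambda_l}(x)/d(x)$.

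Let $m$ be the common value of $z_{\lambda_i}$ and $z_{\lambda_{i+1}}$ at $\bar x$. By strict concavity in $\lambda$, every other $z_{\lambda_l}(\bar x)$ is smaller than $m$. Equation (5) gives $d(\bar x)=(p+q)m$, so $m>0$.

The concave function $z_{\lambda_i}-d/(p+q)$ is nonnegative at $\psi'(\lambda_i)$ and zero at $\bar x$, hence nonnegative between them. The same holds on the other side of $\bar x$. So the peak in (4) is at $\bar\lambda$, and $p+q=1/(1-\epsilon_i)$.

By (5), $M(pe_i+qe_{i+1})=1$. If $M(p'e_i+q'e_{i+1})\le1$, Jensen's inequality under $f_{\bar\lambda}$ gives $(p'+q')m\le d(\bar x)$. This proves the first claim.

Now suppose that all gaps are regular, and let $\bar\kappa<1$ be their smallest exponent. Take $j>i+1$ and write $\lambda_{i+1}=a\lambda_i+(1-a)\lambda_j$. Then $Z^{i+1}-aZ^i-(1-a)Z^j$ is a positive constant.

For the pair $(i,j)$, the point $(p+qa,\ q(1-a))$ therefore has $M<1$. Its coordinate sum is at least $1+\bar\kappa$, and its second coordinate is less than one. The gap $(j-1,j)$ gives a similar point whose first coordinate is less than one.

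Scale both points down to sum $1+\bar\kappa$. The segment joining them meets $(0,1)^2$ and has $M<1$ throughout. Its tilting parameters are interior points of the natural parameter set, so $M$ is continuous there. Scaling up slightly gives $\kappa_{ij}>\bar\kappa$, which proves (R). ∎

*Proof of Theorem III.4.* Consider a regular gap $(i,j)$ attaining $\kappa$, with $p,q,m$ as above. Let $Q$ be the law of i.i.d. observations from $f_{\bar\lambda}$, and put $W_n=\sum_{k\le n}(X_k-\bar x)$. For the first $n$ observations,

$$
\beta^n\,dP_\infty=e^{-pS^i_{1:n}-qS^j_{1:n}}\,dQ,\qquad S^l_{1:n}=nm+\lambda_lW_n\quad(l=i,j). \tag{20}
$$

The Berry–Esseen theorem gives $\sup_zQ(|W_n-z|\le1)\le C/\sqrt n$. It also gives $Q(|W_n|\le r)\ge1/\sqrt n$ for a large constant $r$ and all large $n$.

*Upper bound.* By (18), it suffices to show $G\le C\bar c^{\,1+\kappa}/\sqrt b$ for arbitrary small costs. Pairs that do not attain $\kappa$ are negligible by (12).

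For the present pair, use (14) with a fixed $s\in(\max\{p,q\},1)$. There is $\omega>0$ such that $\phi_s(e^u)\le e^{pu-\omega|u|}$, and the same holds with $q$ in place of $p$.

Consider the terms in which chart $i$ starts first, the others being symmetric. The block before either start contributes $1/\rho$. The block in which only $i$ is active contributes the total weight $\sum_aM(pe_i)^a<\infty$. Condition on the sum $z$ of that block and apply (20) to the last block. These terms total at most

$$
C\bar c^{\,1+\kappa}\sup_z\sum_{n\ge0}\mathbb E_Qe^{-\omega(|Y_n|+|Y_n'|)},\qquad Y_n=z+S^i_{1:n}-b,\quad Y_n'=S^j_{1:n}-b.
$$

The quantity $\lambda_jY_n-\lambda_iY_n'$ is deterministic and affine in $n$, with nonzero slope $(\lambda_j-\lambda_i)m$. Hence $|Y_n|+|Y_n'|\ge|n-n_0|/C$ for some real $n_0$. The sum is therefore at most $C\sup_n\mathbb E_Qe^{-\omega|Y_n'|/2}$.

This last expectation is at most $C/\sqrt b$. For $n\ge b/(2m)$, use the concentration bound above. For smaller $n$, Chebyshev's inequality gives $Q(S^j_{1:n}\ge3b/4)\le C/b$, which suffices.

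*Lower bound.* Let $A$ be a large constant and $N=\lfloor(b-(1+\gamma/2)A)/m\rfloor$. For a small $\eta>0$ and a large $r'$, define

$$
F=\big\{|W_N|\le r,\ \ |W_n|\le r'+\eta\min\{n,N-n\}\text{ for all }n\le N\big\}.
$$

Suppose that $|W_N|\le r$ and that the second condition fails at $n$. Then the shorter of the two blocks separated by $n$, of length $k\le N/2$, has a sum exceeding $r'-r+\eta k$ in absolute value. Apply the concentration bound to the longer block. The total probability of such failures is at most

$$
\frac C{\sqrt N}\sum_{k\ge0}Q(|W_k|>r'-r+\eta k).
$$

By Chernoff's bound, the series tends to zero as $r'\to\infty$. So we can arrange $Q(F)\ge1/(2\sqrt N)$.

For small $\eta$ and $l=i,j$, on $F$ we have $nm/2-C\le S^l_{1:n}\le Nm+C$. Since $R_n^l=e^{S^l_{1:n}}\sum_{k=0}^{n-1}e^{-S^l_{1:k}}$, it follows that

$$
\max_{n\le N}R_n^l\le Ce^{Nm},\qquad R_N^l\ge e^{Nm}/C.
$$

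Every other chart has drift $z_{\lambda_l}(\bar x)<m$. For small $\eta$ and large $N$, it satisfies

$$
\log R_n^l\le\log N+Nz_{\lambda_l}(\bar x)^++2|\lambda_l|(r'+\eta N)\le Nm.
$$

These constants do not depend on $A$, so (16) holds once $A$ is large. By (20), $\beta^NP_\infty(F)\ge c^{1+\kappa}/(C\sqrt b)$. Lemmas V.4 and V.5 now give the lower bound. ∎

### C. Proofs in Section IV

*Proof of Theorem IV.1.* The lower bounds follow from Lemma V.4, with the events $F$ constructed in Section V-B.

For the upper bounds, take $B=B^*$. The union bound gives $J(\tau_{B^*})\le\sum_iv_i(0)\le V+G$.

By concavity and monotonicity, $H\ge0$ on $\{\sum_l\xi^l\ge1\}$. The terminal term of (9) thus vanishes for $\tau^\Sigma_{B^*}$. As $\tau^\Sigma_{B^*}\le\tau_{B^*}$, the mixture has no larger regret. The two bounds on $G$ finish the proof. ∎

*Proof of Theorem IV.2.* We have $\tau^*\le\tau^{(k)}$. At time $\tau^*$, order the values $v_l$ as $v_{(1)}\ge\cdots\ge v_{(I)}$, and let $U$ index the largest $k$ of them.

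Before $\tau^{(k)}$, the functions $H_U$ and all $H_j$ are negative. At $\tau^{(k)}$, (7) gives $1\le v_U+\sum_{j\notin U}v_j$. Apply (8) from time $\tau^*$, to $U$ and to each $j\notin U$. The conditional remaining cost of $\tau^{(k)}$ is then at most

$$
v_U+\sum_{j\notin U}v_j\le1+Iv_{(k+1)},
$$

evaluated at $x_{\tau^*}$. Since $\tau^*$ pays $1$ there,

$$
J(\tau^{(k)})-V\le I\,\mathbb E[\beta^{\tau^*}v_{(k+1)}].
$$

Let $T$ index the largest $k+1$ values, and let $i$ index the largest. Since $v(x_{\tau^*})=1$, (7) gives $v_i\ge1/I$. For the maximizer $\mathbf p$ attached to $(T,i)$ in the definition of $\kappa_k$, we obtain

$$
v_{(k+1)}\le I\prod_{l\in T}v_l^{p_l}.
$$

Sum (12) over the finitely many choices of $(T,i)$. As $1+\kappa_k\le|\mathbf p|\le2$, the regret bound follows.

Finally, assume (R), and let $T=\{i,j,l\}$ with distinguished element $i$. If $\kappa_{ij}>\kappa$ or $\kappa_{il}>\kappa$, use the maximizer for that pair.

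Otherwise both pairs are regular gaps. Let $\mathbf p$ be the average of their two coefficient vectors from (5). Then $|\mathbf p|=1+\kappa$ and $p_j+p_l<1$. The number $M(\mathbf p)$ is the Hellinger affinity of two distinct members of the family, so it is less than one.

For a proper subset $U\subset T$, at least one of the two restricted vectors has $M<1$, and the other has $M\le1$. Convexity gives $M(\mathbf p_U)<1$. All constraints are strict, so scaling $\mathbf p$ up slightly proves $\kappa_2>\kappa$. ∎

## VI. Numerical Examples

The numbers in this section are evaluations of the formulas above. No simulation is involved.

Let $g=\mathcal N(0,1)$ and $f_\lambda=\mathcal N(\lambda,1)$. Solving (5) shows that a gap $0<\lambda<\lambda'$ is regular exactly when $\lambda'(\lambda'-3\lambda)<4\mu$. Its exponent is then

$$
\frac{(\lambda'-\lambda)^2}{4\lambda\lambda'+8\mu}.
$$

We take $\rho=0.01$, as in [2]. The grid $\{0.5483,1.4517\}$ was designed there for $\epsilon=0.2$. Its gap is regular, with $\kappa\approx0.250$. The excess delay is thus of order about $\alpha^{1/4}|\log\alpha|^{-1/2}$.

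The grid $\{0.4,1,1.6,2.2,2.8\}$, also from [2], has four regular gaps. Their exponents are $0.214$, $0.056$, $0.025$ and $0.0146$. The best M-SR and mixture procedures therefore have exponent $\kappa\approx0.0146$.

For the pairwise procedure on this grid, consider any triple $\lambda<\lambda'<\lambda''$. Give the outer points the convex weights that average to $\lambda'$, and give $\lambda'$ the weight $p=0.069$. Every proper subvector has sum at most one, and

$$
\log M=p\mu+\tfrac12p(1+p)\lambda'^2-\tfrac12(\lambda'-\lambda)(\lambda''-\lambda')\le0.1793-0.18<0.
$$

Hence $\kappa_2\ge0.069$, which is more than four times $\kappa$.

## VII. Conclusion

We have shown that separately tuned SR charts approach the entire Pareto frontier of the Bayesian QCD problem at a polynomial rate in the false alarm probability. The exponent is sharp when $\kappa<1$. On regular grids in an exponential family, we have found the exact order, which is governed by the first-order loss between the grid points. Under (S), mixtures share this order, while a pairwise procedure improves on it. When $\kappa=1$, as for two well separated shifts of opposite sign, our upper bound is $O(\alpha|\log\alpha|^4)$, and we have not determined the true order.
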